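\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Entrywise Optimality of Conditional Maximum Likelihood\\ in the Rasch Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional maximum likelihood is the classical way to estimate item parameters in the Rasch model. Its entrywise accuracy on sparse data with many items has remained an open question, which this paper settles. For any assignment of $m$ items to persons and any abilities, we show that the entrywise error is $O(\sqrt{\log m/\lambda})$ once the spectral gap $\lambda$ of the information matrix exceeds a constant multiple of $\log m$. Under uniform sampling, this is the minimax rate throughout the range where consistent estimation is possible. Under a somewhat stronger connectivity condition, we prove asymptotic normality, and we show that no estimator improves on the limiting variance. The error bound and the normal limit extend to every strongly Rayleigh exponential family. The main tool is a multivariate form of Darroch's inequality between the mean and the mode.
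\end{abstract}

\section{Introduction}
Item response data record whether a person succeeds on an item. They arise in educational testing, in recommendation, and in the benchmarking of learning systems. The Rasch model \cite{rasch} explains each response by one parameter for the person and one for the item. In modern applications there are many items, and each person sees a small and irregular selection of them. Ranking the items then requires error bounds that hold for all item parameters at once.

The abilities of the persons are nuisance parameters, and maximizing the likelihood over them jointly with the item parameters is inconsistent when tests are short \cite{ghosh}. The standard remedy is to condition on each person's total score, which removes the abilities exactly. The resulting \emph{conditional maximum likelihood estimator} (CMLE) has been in routine use since the work of Andersen \cite{andersen}. We study three questions about it.

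$\bullet$ Does the CMLE attain the optimal entrywise error on sparse data with a growing number of items?

$\bullet$ What must be assumed about the assignment of items to persons?

$\bullet$ Can another estimator have a smaller asymptotic variance?

For a fixed number of items, consistency and asymptotic normality are classical \cite{andersen}, as is the relation to semiparametric mixture models \cite{lindsay}. Haberman \cite{haberman} lets both dimensions of a complete response matrix grow. Chen et al.\ \cite{chenli} and Peng et al.\ \cite{peng} treat joint estimation with missing responses, when the number of responses per person diverges. Nguyen and Zhang \cite{nguyen} propose a spectral estimator. The closest work is that of Yang and Ma \cite{yangma}, who split each person's responses into random disjoint pairs and thereby create independent pairwise comparisons. Under uniform sampling, their estimator attains the optimal entrywise rate given polylogarithmically many responses per item. They leave open whether the CMLE, which uses all responses jointly, has such a guarantee.

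When every person answers two items, the CMLE is the maximum likelihood estimator of a Bradley--Terry model. Entrywise bounds for that model on general graphs are given in \cite{chen,ycom,han,yangma2}. Those analyses concern a log-likelihood that is a sum over independent edges. With three or more responses per person, conditioning couples all the items on a test, and this structure is lost.

Our contributions are the following.

$\bullet$ {\bf Entrywise bounds for arbitrary designs.} The only hypothesis is that the information matrix has a spectral gap of order at least $\log m$. Test lengths, item frequencies and the ranges of the parameters are otherwise unrestricted.

$\bullet$ {\bf Optimality at every sparsity level.} Under uniform sampling with bounded parameters, the CMLE attains the minimax rate whenever any estimator is consistent. This includes the regime in which most persons answer fewer than two items.

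$\bullet$ {\bf Efficient uncertainty quantification.} We derive a normal limit for differences of item parameters, and a local minimax lower bound with the same constant.

$\bullet$ {\bf A method for negatively dependent data.} The analysis of the estimator uses only the location of the zeros of a generating polynomial. It therefore also covers multinomial logit models and fixed-size determinantal point processes.

\medskip
{\bf Notations} Let $[m]=\{1,\dots,m\}$ with $m\ge2$. The standard basis vectors are $e_i$, and $\one$ is the all-ones vector. We write $\osc(v)=\max_iv_i-\min_iv_i$, so that $\|v\|_\infty\le\osc(v)$ when $\one^\top v=0$. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order. A \emph{Laplacian} is a matrix $\sum_{u<v}c_{uv}(e_u-e_v)(e_u-e_v)^\top$ with $c_{uv}=c_{vu}\ge0$. Its \emph{gap} is its smallest eigenvalue on $\one^\perp$. The letters $c,C$ denote positive absolute constants that may change from line to line.

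\section{Conditional Estimation of Item Parameters}
\subsection{Rasch Model with an Arbitrary Design}
Person $t\in[n]$ is given a set of items $S_t\subseteq[m]$. Persons with $S_t=\emptyset$ are ignored. The responses $Y_{ti}\in\{0,1\}$, $i\in S_t$, are independent, with
\[
\PP(Y_{ti}=1)=\frac{\exp(\zeta_t+\theta_i^*)}{1+\exp(\zeta_t+\theta_i^*)}.
\]
Here $\zeta_t$ is the ability of the person and $\theta^*_i$ is the easiness of the item. Only differences of item parameters are identifiable, so we measure errors by $\osc(\hat\theta-\theta^*)$.

Set $Y_{ti}=0$ for $i\notin S_t$. Let $r_t=\sum_iY_{ti}$ be the score of person $t$, and let $X=\sum_tY_t$ be the vector of item totals. Given the scores $r=(r_t)$, the likelihood is
\begin{equation}\label{eq:cl}
\frac{\exp(\theta^\top X)}{g(e^{\theta_1},\dots,e^{\theta_m})},
\qquad g(z)=\prod_{t}\ \sum_{I\subseteq S_t,\,|I|=r_t}\ \prod_{i\in I}z_i .
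\end{equation}
The CMLE $\hat\theta$ maximizes \eqref{eq:cl} over $\theta\in\one^\perp$. The logarithm of \eqref{eq:cl} is concave in $\theta$.

\subsection{Strongly Rayleigh Exponential Families}
A real polynomial is \emph{stable} if it does not vanish when all its variables lie in the open upper half-plane $\mathbb H$. Let $g(z)=\sum_yg_yz^y$ be homogeneous and stable, with nonnegative coefficients. We call
\begin{equation}\label{eq:sr}
\PP_\theta(X=y)=g_y\exp(\theta^\top y)/g(e^\theta)
\end{equation}
a \emph{strongly Rayleigh exponential family}, following the terminology of \cite{bbl}.

The polynomial in \eqref{eq:cl} is a product of elementary symmetric polynomials, so it is stable. Hence $X$ has the form \eqref{eq:sr} conditionally on the scores. Multinomial logit choices from arbitrary assortments give a product of linear forms, which is also stable. So is the generating polynomial of a fixed-size determinantal process with a known similarity kernel and unknown item qualities \cite{bbl,aor}.

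\subsection{Information as a Reversible Markov Chain}
We treat two settings together.
\begin{itemize}
\item[(R)] The Rasch model, with $\hat\theta$ the CMLE and $J=\E\Cov(X\mid r)$.
\item[(S)] One observation $X$ from \eqref{eq:sr} at $\theta^*$, with $\hat\theta$ the maximum likelihood estimator in $\one^\perp$ and $J=\Cov(X)$. Independent observations are covered by multiplying their polynomials.
\end{itemize}
In both settings $J$ is a Laplacian, by Lemma~\ref{lem:lap} below. Thus $-J$ generates a reversible Markov chain on the items. Let $\lambda$ be the gap of $J$, and let $J^\#$ be its group inverse, that is, its inverse on $\one^\perp$. When $\lambda>0$, put
\[
R_{ij}=(e_i-e_j)^\top J^\#(e_i-e_j)\le 2/\lambda .
\]

\section{Statistical Guarantees}
\subsection{Entrywise Accuracy of Item Parameter Estimates}
Our main result bounds the errors of all pairwise differences simultaneously.

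\begin{theorem}\label{thm:main}
In setting (R) or (S), let $2\log m\le x\le c\lambda$ and $\eps=\sqrt{x/\lambda}$. With probability at least $1-Cm^2e^{-x}$, the estimator $\hat\theta$ exists, is unique, and satisfies
\[
|(\hat\theta_i-\hat\theta_j)-(\theta^*_i-\theta^*_j)|\le(1+C\eps^{1/4})\sqrt{2R_{ij}x}+C\eps^{3/2}
\qquad\text{for all }i,j.
\]
In particular, $\osc(\hat\theta-\theta^*)\le C\sqrt{x/\lambda}$.
\end{theorem}

\begin{remark}
Each person adds a positive semidefinite term to $J$. Including further persons, with any tests and any abilities, can therefore only improve the guarantee.
\end{remark}

\begin{remark}
The proof does not expand the likelihood equations. We add discrete Gaussian noise to $X$, and show that a ridge version of the estimator is uniformly close to the log-ratio of neighboring probabilities of the noisy vector. Such a ratio is rarely large, simply because probabilities sum to one. We then remove the noise and the ridge, both of which are used only in the analysis.
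\end{remark}

For bounded parameters, the gap can be read from the design. Define the Laplacian
\[
D=\sum_t\frac1{|S_t|}\sum_{\{i,j\}\subseteq S_t}(e_i-e_j)(e_i-e_j)^\top .
\]

\begin{corollary}\label{cor:design}
In setting (R), let $\|\theta^*\|_\infty,\|\zeta\|_\infty\le\kappa$. Then $e^{-4\kappa}D/16\preceq J\preceq D/4$.

Suppose also that each response is observed independently with probability $p$, and put $d=np\min(1,mp)$. If $2\log m\le x\le ce^{-4\kappa}d$, then with probability at least $1-Cm^2e^{-x}$,
\[
\osc(\hat\theta-\theta^*)\le Ce^{2\kappa}\sqrt{x/d}.
\]
\end{corollary}

On this event the CMLE correctly orders every pair of items whose parameters differ by more than the displayed bound. It thus recovers the top items, or any division into tiers, under that separation.

\subsection{Asymptotic Distribution of Item Contrasts}
We now consider a sequence of problems. The dimensions, the design, the parameters and the pair $(i,j)$ may all vary along it.

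\begin{theorem}\label{thm:clt}
In setting (R) or (S), suppose that $R_{ij}(\lambda/\log m)^{3/2}\to\infty$. Then
\[
\frac{(\hat\theta_i-\hat\theta_j)-(\theta^*_i-\theta^*_j)}{\sqrt{R_{ij}}}\ \xrightarrow{\ \mathcal D\ }\ N(0,1).
\]
The same holds when $R_{ij}$ is computed from the Hessian of $\log g(e^\theta)$ at $\hat\theta$ in place of $J$.
\end{theorem}

The second statement gives confidence intervals that need no estimate of the abilities. Under uniform sampling with bounded $\kappa$, the proof of Corollary~\ref{cor:design} shows that $\lambda$ and $1/R_{ij}$ are both of order $d$. The hypothesis then reads $d/\log^3m\to\infty$.

\subsection{Optimality of the Rate and the Variance}
The following lower bounds apply to all estimators based on the full response matrix.

\begin{theorem}\label{thm:lower}
Consider the Rasch model.

(a) Let $m\ge8$ and $\Delta=\min\{1,\sqrt{\log m/\max_iD_{ii}}\}$. For every estimator $\tilde\theta$, there are parameters with $\|\theta^*\|_\infty,\|\zeta\|_\infty\le1$ under which $\PP(\osc(\tilde\theta-\theta^*)\ge\Delta)\ge1/2$.

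(b) Fix $\kappa,h>0$. Take a sequence of designs and parameters $(\theta^0,\zeta^0)$, bounded entrywise by $\kappa$, at which $\lambda>0$ and $R^0:=R_{ij}\to0$. Then
\[
\lim_{M\to\infty}\ \liminf\ \inf_{\tilde\psi}\
\sup_{\|\theta-\theta^0\|_\infty\le h,\ \|\zeta-\zeta^0\|_\infty\le h}
\E_{\theta,\zeta}\min\Big\{M,\frac{(\tilde\psi-\theta_i+\theta_j)^2}{R^0}\Big\}\ge1,
\]
where the $\liminf$ is along the sequence and $\tilde\psi$ ranges over all estimators.
\end{theorem}

\begin{remark}
Under uniform sampling, a Chernoff bound gives $\max_iD_{ii}\le C(d+\log m)$ with high probability. By part (a), uniform consistency requires $d/\log m\to\infty$, and the rate cannot beat $\sqrt{\log m/d}$. Corollary~\ref{cor:design} attains that rate on this whole range. Part (b) shows that the variance in Theorem~\ref{thm:clt} has the optimal constant.
\end{remark}

\section{Conclusion}
The CMLE needs no pairing, reweighting or regularization to be entrywise optimal on sparse Rasch data. Its guarantee on a general design rests on a single spectral condition, and the same analysis covers all strongly Rayleigh exponential families.

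Two questions remain. We have not shown that the exponent $3/2$ in Theorem~\ref{thm:clt} is best possible. Also, models with more than two response categories need not have stable generating polynomials, so they require a further idea.

{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{aor} N. Anari, S. Oveis Gharan and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. \emph{COLT}, 2016.
\bibitem{andersen} E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Stat. Soc. B}, 1970.
\bibitem{bbl} J. Borcea, P. Br\"and\'en and T. M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 2009.
\bibitem{chen} Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
\bibitem{chenli} Y. Chen, C. Li, J. Ouyang and G. Xu. Statistical inference for noisy incomplete binary matrix. \emph{JMLR}, 2023.
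\bibitem{darroch} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 1964.
\bibitem{ghosh} M. Ghosh. Inconsistent maximum likelihood estimators for the Rasch model. \emph{Statist. Probab. Lett.}, 1995.
\bibitem{gill} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality. \emph{Bernoulli}, 1995.
\bibitem{gurvits} L. Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials. \emph{Electron. J. Combin.}, 2008.
\bibitem{haberman} S. J. Haberman. Maximum likelihood estimates in exponential response models. \emph{Ann. Statist.}, 1977.
\bibitem{han} R. Han, Y. Luo and Y. Xu. Bradley--Terry model under general comparison graphs. arXiv:2610.06237, 2026.
\bibitem{lindsay} B. Lindsay, C. C. Clogg and J. Grego. Semiparametric estimation in the Rasch model and related exponential response models. \emph{JASA}, 1991.
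\bibitem{mss} A. Marcus, D. Spielman and N. Srivastava. Interlacing families II. \emph{Ann. of Math.}, 2015.
\bibitem{nguyen} D. Nguyen and A. Y. Zhang. A spectral approach to item response theory. \emph{NeurIPS}, 2022.
\bibitem{peng} P. Peng, L. Qu, Q. Wang, S. Wang and T. Yan. Maximum likelihood estimation in the sparse Rasch model. arXiv:2501.07770, 2025.
\bibitem{rasch} G. Rasch. \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. 1960.
\bibitem{samuels} S. M. Samuels. On the number of successes in independent trials. \emph{Ann. Math. Statist.}, 1965.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{wagner} D. G. Wagner. Multivariate stable polynomials: theory and applications. \emph{Bull. Amer. Math. Soc.}, 2011.
\bibitem{ycom} Y. Yang, A. Chen, L. Orecchia and C. Ma. Top-$K$ ranking with a monotone adversary. \emph{COLT}, 2024.
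\bibitem{yangma} Y. Yang and C. Ma. Random pairing MLE for estimation of item parameters in Rasch model. arXiv preprint, 2024.
\bibitem{yangma2} Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
\end{thebibliography}}

\appendix
\section{Notations and standard facts}
In setting (S) we rescale the variables of $g$ so that $\theta^*=0$, and use the following symbols.
\begin{center}\small
\begin{tabular}{ll}\hline
Symbol&Description\\\hline
$a$, $R$&a vector $e_i-e_j$ with $i\ne j$, and the corresponding $R_{ij}$\\
$A(\theta)$, $L(\theta)$&$\log g(e^\theta)$ and its Hessian, so that $L(0)=J$\\
$\gamma$, $\Lambda$&a ridge parameter $\gamma>0$, and $\Lambda=\lambda+\gamma$\\
$G(\theta)$, $R^\gamma$&$(L(\theta)+\gamma I)^{-1}$ and $a^\top G(0)a$\\
$T(y)=T_\gamma(y)$&the unique solution $\theta$ of $\nabla A(\theta)+\gamma\theta=y$\\
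$W$&independent coordinates with $\PP(W_u=k)\propto e^{-k^2/(2\gamma)}$, $k\in\mathbb Z$\\
$Z$, $P$&$Z=X+W$ with $W$ independent of $X$, and $P(y)=\PP(Z=y)>0$\\\hline
\end{tabular}
\end{center}
We use these known facts. For (F1) and (F2), see \cite{bbl,wagner}.
\begin{itemize}
\item[(F1)] Products of stable polynomials are stable. Rescaling a variable by a positive number, setting it to a real number, or extracting the coefficient of one of its powers gives a stable polynomial or zero. A univariate stable probability generating function is that of a sum of independent Bernoulli variables.
\item[(F2)] If $g$ is stable, then $\operatorname{Im}(\partial_vg/g)\le0$ on $\mathbb H^m$. By continuity this also holds at points of the closure where $g\ne0$.
\item[(F3)] A real rational function with nonpositive imaginary part on $\mathbb H$ has the form $b-b'w+\sum_l\beta_l/(w-w_l)$, with $b,w_l$ real and $b',\beta_l\ge0$. This is the rational case of the Nevanlinna representation.
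\item[(F4)] Let $S$ be a sum of independent Bernoulli variables and $k$ an integer. Then $\PP(S=k-1)\le\PP(S=k)$ if $k\le\E S$, and $\PP(S=k)\ge\PP(S=k+1)$ if $k\ge\E S$ \cite{darroch,samuels}.
\item[(F5)] Suppose independent positive semidefinite matrices of dimension at most $m$ have norms at most $\rho$, and their means sum to $I$. For $0<\eta\le1$, their sum is within $\eta$ of $I$ in operator norm with probability at least $1-2me^{-\eta^2/(3\rho)}$ \cite{tropp}.
\end{itemize}

\section{Technical proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
We work in setting (S) until the last step. We first state five lemmas, which are proved at the end of this appendix. For a Laplacian with weights $c_{uv}$, let
\[
\Gamma_v=\sum_{u\ne v}c_{uv}(e_u-e_v)(e_u-e_v)^\top .
\]

\begin{lemma}\label{lem:lap}
For every $\theta$, the matrix $L(\theta)$ is a Laplacian, and $-\Gamma_v\preceq\partial_vL(\theta)\preceq\Gamma_v$, where $\Gamma_v$ is formed from $L(\theta)$. Consequently $e^{-\osc(\theta)}J\preceq L(\theta)\preceq e^{\osc(\theta)}J$.
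\end{lemma}

\begin{lemma}\label{lem:res}
Let $L$ be a Laplacian with gap $\lambda_L>0$, and let $G=(L+\gamma I)^{-1}$. Then:
\begin{itemize}
\item[(i)] $\gamma G$ is a stochastic matrix;
\item[(ii)] $\osc(Ga)=a^\top Ga$;
\item[(iii)] $\sum_uG_{iu}\tr(\Gamma_uG)\le2/\gamma$ for every $i$;
\item[(iv)] $\osc(Gf)\le2\lambda_L^{-1}(\log m)\osc(f)$ for every $f$.
\end{itemize}
\end{lemma}

The map $T$ is smooth, with Jacobian $G(T(y))$. These two lemmas therefore give
\begin{gather}
\osc(T(y)-T(y'))\le\osc(y-y')/\gamma,\label{eq:lip}\\
\osc(T(y+ua)-T(y))\le|a^\top T(y+ua)-a^\top T(y)|\quad(u\in\mathbb R),\label{eq:line}\\
\Big|\log\frac{a^\top G(\theta)a}{R^\gamma}\Big|\le\osc(\theta),
\qquad\frac\lambda\Lambda R\le R^\gamma\le\min\Big(R,\frac2\Lambda\Big).\label{eq:slope}
\end{gather}
The next lemma is the central one. It holds at every lattice point, with no condition on the gap.

\begin{lemma}\label{lem:ratio}
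For all $y\in\mathbb Z^m$, we have $\big|\log\frac{P(y)}{P(y+a)}-a^\top T(y)\big|\le7/\gamma$.
\end{lemma}

\begin{lemma}\label{lem:tail}
For $b>0$ and $0<s\le1$,
\[
\PP\big(a^\top T(Z)\ge s+7/\gamma,\ \osc T(Z)\le b\big)\le2\exp\Big(-\frac{s^2}{2e^{b+s}R^\gamma}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $1\le x\le c\Lambda$, and condition on a value of $X$ with $\osc T(X)\le1$. With probability at least $1-m^2e^{-x}$, simultaneously for all $a$,
\[
|a^\top(T(Z)-T(X))|\le e^2\sqrt{2\gamma R^\gamma x/\Lambda}+17/\gamma .
\]
\end{lemma}

\emph{Step 1: a bound of constant order.} Put $\Omega_\gamma=\osc T_\gamma(X)$, and let $\gamma$ exceed a large absolute constant. Suppose that $1/2<\Omega_\gamma\le1$. Apply Lemma~\ref{lem:noise} with $x$ a small constant multiple of $\Lambda$. Except with probability $m^2e^{-c\Lambda}$, it gives $\osc(T(Z)-T(X))\le1/8$, and hence $3/8<\osc T(Z)\le2$. Some $a$ then has $a^\top T(Z)\ge1/4+7/\gamma$. By Lemma~\ref{lem:tail} and \eqref{eq:slope},
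\begin{equation}\label{eq:gap}
\PP(1/2<\Omega_\gamma\le1)\le3m^2e^{-c(\lambda+\gamma)}.
\end{equation}

The vector $\theta=T_{2\gamma}(X)$ satisfies $\theta=T_\gamma(X-\gamma\theta)$, so \eqref{eq:lip} gives $\Omega_\gamma\le2\Omega_{2\gamma}$. Also $\Omega_\gamma\to0$ as $\gamma\to\infty$, because $\nabla A$ is bounded. If $\Omega_\gamma>1/2$, there is thus a largest $k\ge0$ with $\Omega_{2^k\gamma}>1/2$, and it satisfies $\Omega_{2^k\gamma}\le1$. Summing \eqref{eq:gap} over $k$ yields
\[
\PP(\Omega_\gamma>1/2)\le Cm^2e^{-c\lambda}.
\]

\emph{Step 2: the sharp bound.} Take $x$ and $\eps$ as in the theorem, and set $\gamma=\eps^{-3/2}$. By the choice of $c$ in the theorem, $\eps$ is below any absolute constant that we need. Note that $\gamma x/\lambda=\eps^{1/2}$ and $Rx\le2\eps^2$. Each statement in this step fails with probability at most $Cm^2e^{-x}$.

By Step 1 and Lemma~\ref{lem:noise}, for all $a$,
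\begin{equation}\label{eq:noise}
|a^\top(T(Z)-T(X))|\le C\eps^{1/4}\sqrt{Rx}+17\eps^{3/2}\le\eps,
\end{equation}
and $\osc T(Z)\le2$. Lemma~\ref{lem:tail} with $b=2$ and $s=10\eps$ improves this to
\begin{equation}\label{eq:osc}
\osc T(Z)\le11\eps .
\end{equation}
Apply that lemma again, with $b=11\eps$ and $s=e^{7\eps}\sqrt{2Rx}\le3\eps$. For all $a$, it gives
\begin{equation}\label{eq:sharp}
|a^\top T(Z)|\le e^{7\eps}\sqrt{2Rx}+7\eps^{3/2}.
\end{equation}

\emph{Step 3: removing the ridge.} Let $\theta_\beta=T_\beta(X)$ for $0<\beta\le\gamma$. Homogeneity gives $\one^\top\nabla A=\one^\top X$, so $\theta_\beta\in\one^\perp$. By \eqref{eq:noise} and \eqref{eq:osc}, $\osc(\theta_\gamma)\le12\eps$. Differentiating the equation for $\theta_\beta$ gives
\[
\frac{d\theta_\beta}{d\beta}=-(L(\theta_\beta)+\beta I)^{-1}\theta_\beta .
\]
While $\osc(\theta_\beta)\le13\eps\le1$, Lemmas~\ref{lem:lap} and \ref{lem:res}(iv) bound the oscillation of this derivative by $(2e\log m/\lambda)\,13\eps\le36\eps^3$. As $\beta$ decreases from $\gamma$ to $0$, the total movement is therefore at most $36\eps^{3/2}<\eps$, and the level $13\eps$ is never reached.

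Hence $\theta_\beta$ converges as $\beta\downarrow0$ to a solution of $\nabla A(\theta)=X$. Since $A$ is strictly convex on $\one^\perp$, this limit is the unique maximizer $\hat\theta$, and
\begin{equation}\label{eq:ridge}
\osc(\hat\theta-T_\gamma(X))\le36\eps^{3/2}.
\end{equation}
Combining \eqref{eq:noise}, \eqref{eq:sharp} and \eqref{eq:ridge} proves the theorem in setting (S).

\emph{Step 4: the Rasch model.} The matrices $\Cov(Y_t\mid r_t)$ are independent. Each is a Laplacian with diagonal entries at most $1/4$, so its norm is at most $1/2$. Normalize them by $J^{-1/2}$ on $\one^\perp$, and apply (F5) with $\rho=1/(2\lambda)$ and $\eta=2\eps$. With probability at least $1-2me^{-x}$,
\begin{equation}\label{eq:chern}
(1-2\eps)J\preceq\Cov(X\mid r)\preceq(1+2\eps)J .
\end{equation}
On this event, apply the result for setting (S) conditionally on $r$. The factors $1\pm2\eps$ are absorbed in the constants. \qed

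\subsection{Proof of Theorem~\ref{thm:clt}}
Consider setting (S). Since $R\le2/\lambda$, the hypothesis implies $\lambda\to\infty$ and $R\to0$. Let $x/\log m\to\infty$ so slowly that $\eps^3=o(R)$, and keep $\gamma=\eps^{-3/2}$. Then $1/\gamma=o(\sqrt R)$ and $R^\gamma/R\to1$. Because $\gamma x/\lambda=\eps^{1/2}$, the bound in Lemma~\ref{lem:noise} is $o(\sqrt R)$. Together with \eqref{eq:ridge}, this gives
\[
a^\top\hat\theta=a^\top T(Z)+o_P(\sqrt R).
\]

Condition on the lattice line $Z+\mathbb Za$. By \eqref{eq:osc}, with probability tending to one this line contains a point $y$ with $\osc T(y)\le11\eps$. The estimates below are uniform over such lines.

Put $\tau(u)=a^\top T(y+ua)$. By \eqref{eq:line} and \eqref{eq:slope},
\[
|\log(\tau'(u)/R^\gamma)|\le22\eps+|\tau(u)|.
\]
Thus $\tau$ is increasing and has a zero $u_0$. Moreover, uniformly for bounded $v$,
\begin{equation}\label{eq:lin}
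\tau(u_0+v/\sqrt R)=\sqrt R\,(v+o(1)).
\end{equation}
For integers $k$, let $v_k=\sqrt R(k-u_0)$ and $q_k=P(y+ka)/P(y+\lfloor u_0\rfloor a)$. Lemma~\ref{lem:ratio} gives
\[
\log q_k-\log q_{k+1}=\tau(k)+o(\sqrt R)\qquad\text{uniformly in }k.
\]
Summing and using \eqref{eq:lin}, we obtain $q_k=\exp(-v_k^2/2+o(1))$ for bounded $v_k$. Since $\tau$ is increasing, we also obtain $q_k\le Ce^{-|v_k|}$ for all $k$.

Write $Z=y+Ka$. The conditional law of $K$ is proportional to $q_k$, and the grid $(v_k)$ has mesh $\sqrt R\to0$. Hence $v_K$ converges in law to $N(0,1)$. By \eqref{eq:lin}, so does $a^\top T(Z)/\sqrt R$.

Finally, $\osc(\hat\theta)=o_P(1)$, so Lemma~\ref{lem:lap} gives $a^\top L(\hat\theta)^\#a=R(1+o_P(1))$. In setting (R), the argument applies along every sequence of score vectors satisfying \eqref{eq:chern}. That event has probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
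(a) Under hypothesis $i\in[m]$, let $\theta^*=\Delta e_i$ and $\zeta_t=-\Delta\,1\{i\in S_t\}/|S_t|$. Two Bernoulli laws whose logits differ by $s$ have Kullback--Leibler divergence at most $s^2/8$. So the divergence of hypothesis $i$ from the model with all parameters zero is at most $\Delta^2D_{ii}/8\le(\log m)/8$. By Fano's inequality, every test among these hypotheses has average error at least $7/8-\log2/\log m\ge1/2$. Distinct hypotheses are $2\Delta$ apart in oscillation, which proves the claim.

(b) We construct a one-parameter submodel whose Fisher information is asymptotically at most $1/R^0$. At $(\theta^0,\zeta^0)$, write $J=\sum_tJ_t$ with $J_t=\E\Cov(Y_t\mid r_t)$. Let $\phi$ be $J^\#(e_i-e_j)/R^0$, shifted by a constant so that $\phi_j=0$. Then $\phi_i=1$ and $\phi^\top J\phi=1/R^0$, and the maximum principle gives $0\le\phi\le1$. Set
\[
\theta(u)=\theta^0+u\phi,\qquad|u|\le u_1=\tfrac12\sqrt{MR^0}.
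\]
Fix a large integer $N$. The abilities are chosen differently for short and long tests.

\emph{Tests with $|S_t|\le N$.} As in the fixed-test theory \cite{lindsay}, we use a mixing distribution for the ability. Let $I_t$ be the interval of radius $\min(h,N^{-2})$ about $\zeta_t^0$, with uniform density $\pi_0$. Let $f_{k,u}(\zeta)$ be the probability of score $k$ under $(\theta(u),\zeta)$.

For $k=0,\dots,|S_t|$, these functions are positive multiples of $e^{k\zeta}$ divided by a common function. They are therefore linearly independent on $I_t$. By compactness of the parameter range, their Gram matrix has an inverse bounded in terms of $\kappa,h,N$ only, for $|u|\le1$. We can thus choose coefficients $\alpha_k=O(|u|)$, uniformly in $t$, such that $\pi_u=\pi_0+\sum_k\alpha_kf_{k,u}$ satisfies
\[
\int_{I_t}f_{k,u}\,\pi_u=\int_{I_t}f_{k,0}\,\pi_0\qquad\text{for all }k.
\]
Summing over $k$ shows that $\pi_u$ integrates to one. It is nonnegative once $u_1$ is small.

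Draw $\zeta_t$ from $\pi_u$, independently over persons. The law of $r_t$ then does not depend on $u$. Since $|\partial_\zeta\log f_{k,0}|\le N$, this law is at most $e^{1/N}$ times the law of $r_t$ at $(\theta^0,\zeta^0)$. Only the conditional law of $Y_t$ given $r_t$ carries information about $u$. By Lemma~\ref{lem:lap}, that information is at most $e^{1/N+|u|}\phi^\top J_t\phi$.

\emph{Tests with $|S_t|>N$.} At $(\theta^0,\zeta^0)$, and for $k\in S_t$, write $p_k=\E Y_{tk}$, $v_k=p_k(1-p_k)$ and $\xi_k=Y_{tk}-p_k$. Put
\[
V=\sum_kv_k\ge Ne^{-2\kappa}/4,\qquad\bar\phi=\frac1V\sum_kv_k\phi_k,\qquad b_k=\phi_k-\bar\phi,\qquad Q=\sum_kv_kb_k^2 .
\]
Take $\zeta_t=\zeta^0_t-u\bar\phi$. The information about $u$ from this person is at most $e^{|u|}Q$.

To compare $Q$ with $J_t$, note that for $k\ne l$,
\[
(1-p_k)p_lY_{tk}(1-Y_{tl})-p_k(1-p_l)Y_{tl}(1-Y_{tk})=v_l\xi_k-v_k\xi_l+(p_k-p_l)\xi_k\xi_l .
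\]
The left side has mean zero given $r_t$, because exchanging the two responses preserves the score. Multiply by $b_k-b_l$ and sum over $k<l$. Since $\sum_kv_kb_k=0$, we get
\[
V\,\E\Big[\sum_kb_k\xi_k\,\Big|\,r_t\Big]=-\E\Big[\sum_{k<l}(b_k-b_l)(p_k-p_l)\xi_k\xi_l\,\Big|\,r_t\Big].
\]
The right side has second moment at most $\sum_{k<l}(b_k-b_l)^2v_kv_l=VQ$. The law of total variance now gives $\phi^\top J_t\phi\ge(1-1/V)Q$.

\emph{Conclusion.} The total information is at most $(1+O_\kappa(1/N)+o(1))/R^0$, uniformly for $|u|\le u_1$. Eventually all the parameters used lie in the prescribed neighborhood.

The van Trees inequality \cite{gill} bounds the Bayes squared error below by the reciprocal of the sum of the average Fisher information and the information of the prior. We use the prior with density $\cos^2(\pi u/(2u_1))/u_1$ on $[-u_1,u_1]$, whose information is $\pi^2/u_1^2$. Projecting an estimator of $u$ onto this interval does not increase its squared error, and caps that error at $MR^0$. The risk in the theorem is therefore at least
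\[
\big(1+O_\kappa(1/N)+o(1)+4\pi^2/M\big)^{-1}.
\]
Pass to the limit along the sequence, then let $N\to\infty$, and then $M\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:design}}
Fix $f\in\mathbb R^m$, and let $\bar f$ be its average on $S_t$. Person $t$ contributes $\sum_{i\in S_t}(f_i-\bar f)^2$ to $f^\top Df$. The upper bound follows from
\[
\E\Var(f^\top Y_t\mid r_t)\le\Var(f^\top Y_t-\bar fr_t)\le\tfrac14\sum_{i\in S_t}(f_i-\bar f)^2 .
\]

For the lower bound we use random pairing, as in \cite{yangma}. Choose a uniform maximal matching of $S_t$. Condition on the matching, on the sum of the responses in each pair, and on any unmatched response. These determine $r_t$, so the expected conditional variance can only decrease. Write $p_i=\E Y_{ti}$ and $v_i=p_i(1-p_i)\ge e^{-2\kappa}/4$. A matched pair contributes
\[
\frac{v_iv_j}{p_i(1-p_j)+p_j(1-p_i)}(f_i-f_j)^2\ge\frac{e^{-4\kappa}}{16}(f_i-f_j)^2 .
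\]
Each pair is matched with probability at least $1/|S_t|$, which proves the lower bound.

Under uniform sampling, $D$ is a sum of independent orthogonal projections. By symmetry, its mean on $\one^\perp$ is the identity times
\[
\frac{n\,\E(|S_1|-1)_+}{m-1}=\frac{n\,(mp-1+(1-p)^m)}{m-1}\in[cd,Cd].
\]
By (F5), all eigenvalues of $D$ on $\one^\perp$ lie in $[cd,Cd]$ with probability at least $1-2me^{-cd}$. Apply Theorem~\ref{thm:main} conditionally on the design. \qed

\subsection{Proof of Lemma~\ref{lem:lap}}
The argument uses monotonicity and convexity of logarithmic derivatives, as in the barrier method of \cite{mss}. By rescaling, it suffices to prove the first two claims at $\theta=0$. Homogeneity gives $L(\theta)\one=0$ for all $\theta$.

Let $F=\partial_vg/g$. By (F2) and (F3), $F$ is nonincreasing in each variable at $\one$. So $L_{uv}=\partial_uF(\one)\le0$ for $u\ne v$, and $L$ is a Laplacian.

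The function $F$ is homogeneous of degree $-1$. For real $f$, (F2) and (F3) give
\[
w^{-1}F(\one-f/w)=F(w\one-f)=\sum_l\frac{\beta_l}{w-w_l},\qquad\beta_l\ge0 .
\]
Comparing coefficients of $w^{-3}$ at infinity shows that $f^\top\nabla^2F(\one)f\ge0$. Both $\partial_vL$ and $\Gamma_v$ annihilate $\one$, so we may assume $f_v=0$. Then $\partial_vA(sf)=F(e^{sf})$, and differentiating twice at $s=0$ gives
\[
f^\top(\partial_vL)f=f^\top\nabla^2F(\one)f-\sum_{u\neq v}c_{uv}f_u^2\ge-f^\top\Gamma_vf .
\]
The reflected polynomial $(z_1\cdots z_m)^{\deg g}g(1/z_1,\dots,1/z_m)$ is also homogeneous and stable. Its law has the same covariance and the opposite third cumulants. Applying the last inequality to it gives the upper bound.

Finally, $\sum_v\partial_vL=0$ and $\sum_v\Gamma_v=2L$. Centering $\theta$ at the midpoint of its range therefore gives $\pm\frac d{ds}L(s\theta)\preceq\osc(\theta)L(s\theta)$. Integrating each quadratic form over $s\in[0,1]$ completes the proof. \qed

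\subsection{Proof of Lemma~\ref{lem:res}}
(i) We have $G=\int_0^\infty e^{-\gamma s}e^{-sL}\,ds$, and each $e^{-sL}$ is stochastic.

(ii) The vector $f=Ga$ is nonzero and sums to zero, so its maximum is positive. At a maximizer $u$ we have $a_u=(Lf)_u+\gamma f_u>0$, which forces $u=i$. In the same way, the minimum is attained at $j$.

(iii) Let $\delta_u=G_{uu}\ge0$ and $\ell_u=\tr(\Gamma_uG)$. Then
\[
\ell_u=\sum_vc_{uv}(\delta_u+\delta_v-2G_{uv})=2(LG)_{uu}-(L\delta)_u .
\]
Since $LG=I-\gamma G$, this says $\ell=2\one-\gamma\delta-(L+\gamma I)\delta$. Hence $G\ell=2\one/\gamma-\gamma G\delta-\delta\le2\one/\gamma$.

(iv) Stochasticity and contraction in $\ell_2$ give $\osc(e^{-sL}f)\le\min(1,\sqrt m\,e^{-\lambda_Ls})\osc(f)$. This minimum has integral $(1+\frac12\log m)/\lambda_L\le2\log m/\lambda_L$. \qed

\subsection{Proof of Lemma~\ref{lem:ratio}}
We first extend (F4) to several dimensions. We eliminate one variable at a time, a strategy that Gurvits \cite{gurvits} used to bound coefficients of stable polynomials.

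\begin{lemma}\label{lem:mode}
Let $U$ have a stable probability generating polynomial, not necessarily homogeneous, and suppose that $\PP(U=y)>0$. If $y\le\E U-\one$, then $\PP(U=y+e_i)\ge\PP(U=y)$ for every $i$. If $y\ge\E U+\one$, the reverse inequality holds.
\end{lemma}

\begin{proof}
Fix $u\ne v$. By (F1),
\[
f(w):=\E w^{U_v}=w^{k_0}\prod_l(1-p_l+p_lw),\qquad 0<p_l<1.
\]
By (F2), the function $\E[U_uw^{U_v}]/f(w)$ has nonpositive imaginary part on $\mathbb H$. It is bounded on $(0,\infty)$, so in (F3) it has no linear term and no pole at zero. It thus equals $b+\sum_l\alpha_l/(1-p_l+p_lw)$ with $\alpha_l\ge0$. Subtract its value at $w=1$ and multiply by $f(w)$:
\[
\E\big[(U_u-\E U_u)w^{U_v}\big]=\sum_l\alpha_lp_l(1-w)\frac{f(w)}{1-p_l+p_lw}.
\]
The last quotient generates a sum $S^{(l)}$ of independent Bernoulli variables, with mean $\E U_v-p_l$. Comparing coefficients,
\[
\E\big[(U_u-\E U_u)1\{U_v=k\}\big]=\sum_l\alpha_lp_l\big(\PP(S^{(l)}=k)-\PP(S^{(l)}=k-1)\big).
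\]
By (F4), this is nonnegative if $k\le\E U_v-1$, and nonpositive if $k\ge\E U_v+1$.

Suppose $y\le\E U-\one$. Conditioning on $U_v=y_v$ does not decrease the mean of any other coordinate, and it preserves stability by (F1). The hypothesis therefore persists for the remaining coordinates. After conditioning on all coordinates except $i$, we are left with a sum of independent Bernoulli variables whose mean is at least $y_i+1$. The first claim follows from (F4). The second follows in the same way, with the means decreasing at each step.
\end{proof}

Under the tilt $e^{sW_u}$, the mean of $W_u$ increases with $s$. By symmetry it equals $\gamma s$ whenever $\gamma s$ is an integer. So it is always within one of $\gamma s$.

Tilt the law of $Z$ by $e^{\theta^\top Z}$, where $\theta=T(y)+(3/\gamma)\one$. By homogeneity, $\nabla A(\theta)=\nabla A(T(y))$. The tilted mean of $Z$ is therefore at least
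\[
\nabla A(T(y))+\gamma\theta-\one=y+2\one .
\]
To apply Lemma~\ref{lem:mode}, use Jacobi's triple product with $q=e^{-1/(2\gamma)}$:
\[
\sum_{k\in\mathbb Z}q^{k^2}w^k=\prod_{l\ge1}(1-q^{2l})(1+q^{2l-1}w)(1+q^{2l-1}w^{-1}).
\]
Each partial product, once normalized, generates an integer translate of a sum of independent Bernoulli variables. The products converge locally uniformly on $\mathbb C\setminus\{0\}$, so the tilted probabilities and means converge. For every sufficiently long truncation, the point $y$ has positive probability and the tilted mean is at least $y+\one$. Lemma~\ref{lem:mode} then applies after an integer translation. In the limit,
\[
P(y+e_i)\,e^{T_i(y)+3/\gamma}\ge P(y).
\]
The tilt $T(y)-(3/\gamma)\one$ gives the opposite bound in the same way. Hence
\[
\Big|\log\frac{P(y)}{P(y+e_i)}-T_i(y)\Big|\le\frac3\gamma .
\]
Use this at the point $y-e_j$, for the coordinates $i$ and $j$, and subtract. It shows that $\log(P(y)/P(y+a))$ is within $6/\gamma$ of $a^\top T(y-e_j)$. By \eqref{eq:lip}, the latter is within $1/\gamma$ of $a^\top T(y)$. \qed

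\subsection{Proof of Lemma~\ref{lem:tail}}
Let $\rho=e^{b+s}R^\gamma$, and let $y$ be a value of $Z$ in the event. Follow $y-ua$ as $u$ increases from zero. Until $a^\top T$ has dropped by $s$, we have $\osc T\le b+s$ by \eqref{eq:line}. During this time, \eqref{eq:slope} shows that it drops at speed at most $\rho$. Thus
\[
a^\top T(y-ua)\ge s+7/\gamma-u\rho\qquad\text{for }0\le u\le s/\rho .
\]
With $K=\lfloor s/\rho\rfloor$, Lemma~\ref{lem:ratio} gives
\[
\log\frac{P(y-Ka)}{P(y)}\ge\sum_{k=1}^K(s-k\rho)\ge\frac{s^2}{2\rho}-\frac s2 .
\]
Sum the resulting bound on $P(y)$ over the event, using $\sum_yP(y-Ka)\le1$ and $e^{s/2}<2$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
We first replace $W$ by Gaussian noise. If $\xi\sim N(0,\gamma)$, then $\PP(\lceil\xi\rceil=k)/\PP(W_1=k)$ is proportional to $\int_0^1e^{(ks-s^2/2)/\gamma}ds$, which increases with $k$. So $W_1$ is stochastically smaller than $\lceil\xi\rceil$. By symmetry it is stochastically larger than $\lfloor\xi\rfloor$. Coordinatewise quantile coupling therefore gives a standard Brownian motion $B$ in $\mathbb R^m$, independent of $X$, with $\|W-\sqrt\gamma B_1\|_\infty\le1$.

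Put $\Theta_s=T(X+\sqrt\gamma B_s)$. By \eqref{eq:lip},
\begin{equation}\label{eq:couple}
\osc(T(Z)-\Theta_1)\le2/\gamma .
\end{equation}
Stop the process $\Theta$ when its oscillation reaches $2$. Before that time, Lemma~\ref{lem:lap} shows that $G=G(\Theta_s)$ satisfies $G^2\preceq(e^2/\Lambda)G$ on $\one^\perp$.

Apply It\^o's formula to $a^\top\Theta_s$. The quadratic variation of the martingale part grows at rate
\[
\gamma\,a^\top G^2a\le e^4\gamma R^\gamma/\Lambda .
\]
Differentiating $\nabla A(T(y))+\gamma T(y)=y$ twice shows that the drift equals
\[
-\frac\gamma2\sum_u(Ga)_u\tr\big((\partial_uL)G^2\big).
\]
By Lemma~\ref{lem:lap} and parts (i) and (iii) of Lemma~\ref{lem:res}, its absolute value is at most
\[
\frac{\gamma e^2}{2\Lambda}\sum_u(G_{iu}+G_{ju})\tr(\Gamma_uG)\le\frac{2e^2}\Lambda .
\]
Apply the exponential martingale inequality, with a union bound over ordered pairs $(i,j)$. With probability at least $1-m^2e^{-x}$, the stopped process satisfies
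\[
|a^\top(\Theta_s-\Theta_0)|\le e^2\sqrt{2\gamma R^\gamma x/\Lambda}+2e^2/\Lambda
\qquad\text{for all }a\text{ and }0\le s\le1 .
\]
Since $R^\gamma\le2/\Lambda$ and $1\le x\le c\Lambda$, the right side is less than one. On this event the process is therefore not stopped by time one. Adding \eqref{eq:couple} and using $2e^2+2<17$ completes the proof. \qed

\end{document}
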